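\documentclass{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newenvironment{proof}[1][Proof]
  {\begin{trivlist}\item[\hskip \labelsep {\bfseries #1}]}
  {\hfill$\Box$\end{trivlist}}

\def\X{{\bf X}}
\def\x{{\bf x}}
\def\ac{{\cal AC}}
\def\vars{{\it vars}}
\def\imb{{\it imb}}
\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}
\def\RR{\mathbb{R}}
\newcommand\de[1]{\underline{#1}}
\newcommand\st[1]{\langle #1 \rangle}

\title{Small Arithmetic Circuits for Boolean Factors\\ Can Require Exponentially Long Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tractable arithmetic circuits are compared by counting their edges, with no charge for the numbers they contain. For deterministic circuits that compute a Boolean factor this is harmless, since the parameters \(0\) and \(1\) always suffice. We show that it is not harmless once determinism is relaxed. We construct Boolean factors \(f_n\) that have decomposable and smooth circuits of size polynomial in \(n\), with non-negative rational parameters. Yet every such circuit that computes \(f_n\) exactly, and has size at most \(n^{\varepsilon \log n/\log\log n}\), contains a parameter with at least \(2^{n/2}\) bits. Here a subcircuit without variables counts as a parameter. The result is unconditional, does not restrict the depth or the variable order of circuits, and extends to algebraic parameters. Hence, the smallest size and the smallest binary encoding length of these circuits are not polynomially related. The main tool is a lifting theorem that extracts, from a small circuit, an exact solution of an exponentially large linear system.
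\end{abstract}

\section{Introduction}

An arithmetic circuit (AC) that is decomposable and smooth yields any marginal of its factor in a single evaluation. The circuits first compiled from Bayesian networks were also deterministic \citep{Darwiche03}. Sum-product networks (SPNs) dropped this third property \citep{PoonD11}. \citet{ChoiD17} examined what this change buys and what it costs. They showed that it can make circuits exponentially smaller, and they found a drawback that they called {\em parametric incompleteness.} The parameters of a model always suffice to build a deterministic circuit for it. In contrast, a circuit for a Boolean factor cannot make any real use of non-determinism while keeping to the parameters \(0\) and \(1\). They concluded that a compiler for non-deterministic circuits may have to search for parameters as well as for structure; see also \citet{Darwiche22}.

This leaves open how far such a search must go. One would hope that fractions of polynomial length are enough, at least when the factor has only the values \(0\) and \(1\) and the circuit is allowed to grow polynomially. More than compilation depends on this. Circuit representations are compared by their number of edges, and this number stands for storage and evaluation time only if the parameters can be kept short.

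We show that they cannot. For each prime \(p\) we construct Boolean factors \(f_n\), over polynomially many binary variables, that have decomposable and smooth ACs of polynomial size with rational parameters. For some \(\varepsilon > 0\), every decomposable and smooth AC for \(f_n\) with rational parameters and size at most \(n^{\varepsilon\log n/\log\log n}\) has a parameter whose denominator contains the prime \(p\) at least \(2^{n/2}\) times (Theorem~\ref{theo:main}). Algebraic parameters do not avoid this cost. It follows that no proper subring of the rationals is as succinct as the rationals themselves. In particular, binary floating-point parameters of unlimited precision are not. We also show that algebraic parameters of exponential length always suffice for Boolean factors, so the length in our bound has the right order of growth, up to a polynomial in the exponent.

The scope of the result is as follows. It concerns exact computation with non-negative parameters, as in \citet{ChoiD17}. It treats a subcircuit without variables as a parameter, just as an SPN holds each of its weights as a single number. It covers all circuits up to a quasi-polynomial size, and we do not prove that short parameters force an exponential size.

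We are not aware of an earlier superpolynomial lower bound on parameter length for these circuits. The closest results concern non-negative matrix factorizations of exactly optimal size. These may need fractions for a Boolean matrix \citep{Watson16}, and irrational numbers for a rational one \citep{Chistikov17,Shitov16}. Exponentially long coefficients are also known to be necessary in sum-of-squares proofs of low degree \citep{ODonnell17,RaghavendraW17}. The usual lower bounds for decomposable circuits, such as those of \citet{MartensM14} and \citet{deColnetM21}, depend on the support of a factor or tolerate small errors in its values. They cannot give our result, because rounding the parameters of a small circuit keeps its support and barely changes its values. We need an argument that detects an arbitrarily small error.

Section~\ref{sec:ac} reviews circuits and fixes how parameters are measured. Section~\ref{sec:system} gives a linear system that forces a very long number, and Section~\ref{sec:tilings} turns it into a tiling problem. Section~\ref{sec:factor} defines the factors and their small circuits. Section~\ref{sec:lifting} shows that every small circuit yields a tiling. Section~\ref{sec:cost} draws the consequences. Three supporting lemmas are proved in the appendix.

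\section{Arithmetic Circuits and Their Parameters} \label{sec:ac}

A {\em factor} \(f(\X)\) assigns a non-negative number to each instantiation \(\x\) of the discrete variables \(\X\). It is {\em Boolean} if its values are in \(\{0,1\}\).

\begin{definition}
An \de{arithmetic circuit} is a rooted DAG of \(+\)-nodes and \(*\)-nodes. Each leaf is an indicator \(\lambda_x\) or a non-negative real parameter. The \de{size} of the circuit is its number of edges. The circuit \de{computes} \(f\) if it evaluates to \(f(\x)\) whenever the indicators of the values in \(\x\) are set to \(1\) and all others to \(0\).
\end{definition}

The {\em scope} \(\vars(\nu)\) of a node \(\nu\) is the set of variables with an indicator at or below \(\nu\). A circuit is {\em decomposable} if the children of each \(*\)-node have disjoint scopes. It is {\em smooth} if the children of each \(+\)-node have equal scopes and the root has scope \(\X\). It is {\em deterministic} if no instantiation makes two children of a \(+\)-node non-zero.

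A node with an empty scope computes a fixed number. When we speak of the parameters of a circuit, we assume that each such node has been replaced by a leaf holding that number.\footnote{Some convention of this kind is needed, since repeated squaring of a constant does not violate decomposability. \citet{Broadrick25} exclude such squaring by bounding the degree of a circuit in its constants. Without the convention, our lower bound applies to the value of some node with an empty scope, which an exact evaluation of the circuit must still produce.}

\begin{definition}
A \de{complete subcircuit} is a tree obtained by unfolding the circuit from its root, keeping one child of each \(+\)-node and all children of each \(*\)-node. Its \de{term} lists the values whose indicators it contains. Its \de{coefficient} is the product of its parameters. It is \de{live} if its coefficient is not zero.
\end{definition}

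In a decomposable and smooth circuit, each term is an instantiation of \(\X\), and \(f(\x)\) is the sum of the coefficients of the complete subcircuits with term \(\x\) \citep[Lemma~2 and Corollary~2]{ChoiD17}. A node with a non-empty scope occurs at most once in a complete subcircuit. If two live subcircuits contain such a node, exchanging their parts below it gives two live subcircuits again.

These facts settle the deterministic case. There, each instantiation is the term of at most one live subcircuit \citep[Lemma~5]{ChoiD17}. If the factor is Boolean, we can therefore replace every non-zero parameter by \(1\) without changing the factor or the size.

We measure parameters by their denominators. Fix a prime \(p\). If \(a\) and \(b\) are integers not divisible by \(p\), the {\em \(p\)-adic absolute value} of \(p^{e}a/b\) is \(p^{-e}\), and that of \(0\) is \(0\). It is well known that this function extends to \(\RR\) so that
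\[
|\theta\theta'|_p = |\theta|_p\,|\theta'|_p
\qquad\mbox{and}\qquad
|\theta+\theta'|_p \le \max(|\theta|_p,|\theta'|_p).
\]
We fix any such extension, a device familiar from \citet{Monsky70}. A reader who cares only about rational parameters can replace \(\RR\) by \(\QQ\) throughout. From now on, constants may depend on \(p\), and \(n\) is sufficiently large.

\section{A System of Equations} \label{sec:system}

We first describe a linear system with coefficients in \(\{0,1\}\) that forces the number \(p^{-2^n}\), and whose solution has a simple product form. Level \(j\) of the system multiplies by \(p^{-2^j}\). It does so by using level \(j-1\) twice, with one bit telling the two uses apart. This is the doubling technique of \citet{StockmeyerM73}.

A {\em state} is a pair \((r,r')\) of vectors in \(\ZZ_3^{2n}\). We call \(r_i\) a {\em register} and \(r'_i\) its {\em partner.} The first \(n\) registers form the {\em address.} For \(0 \le j \le n\) and \(d \in \{0,1\}^n\), let \(\st{j,d}\) be the register vector \((1^j0^{n-j},d)\). Let \(\Sigma_j\) be the set of states with \(r = \st{j,d}\) for some \(d\), and let \(\Sigma = \bigcup_j \Sigma_j\).

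A {\em move in register \(i\)} is a triple of register vectors that differ only in \(r_i\). Its {\em \(b\)-end} is the vector with \(r_i = b\). We use three families of moves, where \(1 \le j \le n\):
\begin{itemize}
\item \(M_0\) has the moves with \(0\)-end \(\st{j-1,d}\) and \(1\)-end \(\st{j,d}\), for even \(j\).
\item \(M_1\) has the same moves for odd \(j\).
\item \(M_2\) has the moves with \(0\)-end \(\st{j,d^0}\) and \(1\)-end \(\st{j,d^1}\), where \(d^b\) is \(d\) with bit \(j\) set to \(b\).
\end{itemize}
The moves within one family are pairwise disjoint.

An {\em unknown} is a real function on states that must vanish outside a prescribed {\em domain.} An {\em equation} requires some distinct unknowns to sum to \(1\) on a prescribed domain, which contains their domains. Our system has the following parts.

\begin{enumerate}
\item For each \(U \in \{X,Y,X^-,Y^-\}\) there are unknowns \(U\) and \(\bar U\) with domain \(\Sigma\), and the equation \(U + \bar U = 1\) on \(\Sigma\). We call \(U\) and \(\bar U\) complements of each other.

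\item Each time we write \(U|S\) below, where \(S \subseteq \Sigma\), we introduce a new unknown with domain \(S\). We also introduce a new unknown with domain \(\Sigma \setminus S\), and require these two and the complement of \(U\) to sum to \(1\) on \(\Sigma\). This forces \(U|S\) to equal \(U\) on \(S\).

\item On \(\Sigma_n\) we require \(X|\Sigma_n = 1\). On \(\Sigma_0\) we require \(\bar X|\Sigma_0\) and \(p\) separate unknowns \(Y|\Sigma_0\) to sum to \(1\). This forces \(X = pY\) on \(\Sigma_0\).

\item A {\em link} from \(U\) to \(V\) along a family \(M\) is the equation
\[
U|S_0 + V|S_1 + Z + B_0 + B_1 = 1 \quad\mbox{on } S_0 \cup S_1 \cup S_2 .
\]
Here \(S_b\) is the set of states in which \(r\) is the \(b\)-end of a move in \(M\). The new unknown \(Z\) has domain \(S_2\). The new unknowns \(B_0\) and \(B_1\) are called {\em bridges.} A state on a move of \(M\) in register \(i\) is in the domain of \(B_0\) if \(r'_i = 0\), and in the domain of \(B_1\) otherwise.

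Along both \(M_0\) and \(M_1\), we link \(X\) to \(X^-\) and \(Y\) to \(Y^-\). Along \(M_2\), we link \(Y^-\) to \(X^-\), \(X^-\) to \(X\), \(X\) to \(X\), \(Y\) to \(Y^-\), and \(Y\) to \(Y\).
\end{enumerate}
The number of unknowns and equations, and which unknown occurs in which equation, do not depend on \(n\).

\begin{definition}
Let \(\rho \in \ZZ_3^{2n}\). A \de{solution at \(\rho\)} gives real values to the unknowns on the states \((r,\rho)\), so that all equations hold on these states and each bridge is constant on each move of its family.
\end{definition}

\begin{lemma} \label{lem:forced}
Every solution at \(\rho\) has \(Y\st{n,d} = p^{-2^n}\) for all \(d\).
\end{lemma}

\begin{proof}
Since bridges are constant on moves, a link from \(U\) to \(V\) makes \(U\) at the \(0\)-end of each move equal to \(V\) at its \(1\)-end. The links therefore give, for \(j \ge 1\),
\[
X\st{j,d} = X\st{j-1,d^0}, \qquad
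Y\st{j-1,d^0} = X\st{j-1,d^1}, \qquad
Y\st{j,d} = Y\st{j-1,d^1}.
\]
Starting from \(X\st{0,d} = pY\st{0,d}\), induction on \(j\) gives \(X\st{j,d} = p^{2^j} Y\st{j,d}\). Finally, \(X\st{n,d} = 1\).
\end{proof}

Let \(\ZZ[1/p]\) be the ring of rationals whose denominator is a power of \(p\). A {\em one-sided product} is a function \(\theta \prod_{i=1}^{2n} \phi_i\) on states, where each \(\phi_i\) depends only on \(r_i\) or only on \(r'_i\), and where \(\theta\) and all values of the \(\phi_i\) are non-negative members of \(\ZZ[1/p]\).

\begin{lemma} \label{lem:solution}
The equations can be satisfied on all states so that, for each unknown \(U\) with domain \(S\), both \(U\) and \(1_S - U\) are sums of \(O(n^2)\) one-sided products.
\end{lemma}

\begin{proof}
Put
\[
X\st{j,d} = \prod_{l > j} p^{-2^{l-1} d_l},
\qquad
Y\st{j,d} = p^{-2^j} X\st{j,d}.
\]
Put \(X^-\st{j,d} = X\st{j-1,d}\) and \(Y^-\st{j,d} = Y\st{j-1,d}\) for \(j \ge 1\), and let both be \(1\) for \(j=0\). This determines the unknowns in parts 1--3 and satisfies their equations. In each link, \(U\) at the \(0\)-end of a move equals \(V\) at its \(1\)-end. Give this common value to \(Z\), and one minus this value to each bridge on its domain. The links now hold.

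Split the domain of an unknown according to the index \(j\) of the state or of the move. This gives at most \(n+1\) product sets. For a bridge, such a set restricts the partner of the moving register and leaves that register free. No other partner is ever restricted. On each set, the unknown or one minus the unknown has the form \(a_0 a_1 \cdots a_n\). Each \(a_l\) takes values in \([0,1] \cap \ZZ[1/p]\), and depends on at most one register, which for a bridge is not the moving one. The claim follows from
\(1 - \prod_l a_l = \sum_l (1-a_l) \prod_{l' < l} a_{l'}\).
\end{proof}

\section{Tilings} \label{sec:tilings}

We next encode the whole system in one set. We add a constant number \(m\) of {\em core} coordinates \(z \in \ZZ_3^m\), and call \(y = (z,r,r')\) a {\em point.} For a set \(C\) of coordinates, \(y[C]\) denotes the set of points that agree with \(y\) outside \(C\).

A {\em type} \(K\) consists of one core coordinate and at most one register. We write \(K^+\) for \(K\) together with the partners of all registers not in \(K\). The sets \(y[K^+]\) will be our tiles.

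\begin{definition}[Tiling]
A \de{tiling} of a set \(F\) of points, at \(\rho \in \ZZ_3^{2n}\), consists of a real function \(W_K(z,r)\) for each type \(K\), such that:
\begin{itemize}
\item[(T1)] \(\sum_K W_K(z,r) = 1_F(z,r,\rho)\);
\item[(T2)] \(W_K\) does not depend on the coordinates in \(K\);
\item[(T3)] if \(W_K(z,r) \ne 0\), then \((z,r,\rho)[K^+] \subseteq F\).
\end{itemize}
The values of the functions \(W_K\) are called weights. They may be negative.
\end{definition}

The core will select a {\em site} of a fixed hypergraph, whose edges have three sites each and are called {\em lines.} Every equation contributes six sites, its {\em copies.} An unknown \(U\) that occurs in \(e\) equations contributes the following lines, whose remaining sites are the {\em inner sites} of \(U\).
\begin{itemize}
\item There is a ring of \(12e\) lines, alternately {\em positive} and {\em negative.} Consecutive lines share an inner site.
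\item The ring is divided into six segments of \(2e\) consecutive lines. The third sites of the \(e\) positive lines in segment \(\kappa\) are the \(\kappa\)-th copies of the \(e\) equations.
\item The third sites of the negative lines are new inner sites. They are grouped into triples, and each triple is a further positive line, called a {\em hub.}
\end{itemize}
Every line has an inner site. Every inner site lies on exactly two lines, one positive and one negative. The lines of \(U\) are connected through its inner sites.

\begin{lemma} \label{lem:embed}
The sites can be identified with distinct elements of a finite vector space \({\cal V}\) over \(\ZZ_3\), so that three distinct sites form an affine line of \({\cal V}\) iff they form a line of the hypergraph.
\end{lemma}

Choose one non-zero vector from each one-dimensional subspace of \({\cal V}\), and call these vectors \(\delta_1,\ldots,\delta_m\). This fixes the constant \(m \ge 2\). Let \(\psi(z) = \sum_c z_c \delta_c\). The {\em domain} of a site is the domain of the equation it copies, or of the unknown whose inner site it is. Define
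\[
F_n = \{ (z,r,r') : \psi(z) \mbox{ is a site whose domain contains } (r,r') \}.
\]
The rest of the paper uses only the following four properties of this set.

\begin{theorem} \label{theo:tiling}
The set \(F = F_n\) satisfies:
\begin{itemize}
\item[(a)] For each \(y \notin F\) there is a set \(I\) of at most \(m+3\) coordinates such that no point of \(F\) agrees with \(y\) on \(I\).
\item[(b)] If \(y[C] \subseteq F\) and \(C\) contains a core coordinate, then \(C \subseteq K^+\) for some type \(K\).
\item[(c)] The function \(1_F\) is a sum of \(O(n^2)\) functions \(g(z)\,h(r,r')\). Each \(h\) is a one-sided product. Each \(g\) has values in \(\{0,1\}\) and is independent of some core coordinate.
\item[(d)] Every tiling of \(F\) has a weight whose \(p\)-adic absolute value is at least \(3^{-m} p^{2^n}\).
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put the core into \(I\). This suffices if \(\psi(z)\) is not a site. In every domain, the address consists of a run of \(1\)s, at most one \(2\), and a run of \(0\)s. Any other address contains an adjacent pair \(01\), \(02\), \(21\) or \(22\), which we add to \(I\). An address of the stated form is distinguished from all others of that form by at most two coordinates, which we add to \(I\). The states of a domain with a given address form a product set. So either this set is empty, or one more coordinate excludes \(y\).

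(b) If \(C\) had two core coordinates, some affine plane of \({\cal V}\) would consist of sites. By Lemma~\ref{lem:embed}, each of these sites would lie on four lines inside the plane. This is impossible, as one of them would be an inner site. Hence \(C\) has one core coordinate, and \(\psi\) maps \(y[C]\) onto a line of some unknown \(U\). All states that occur in \(y[C]\) are then in the domain of \(U\).

If \(U\) is not a bridge, the number of registers equal to \(2\) is constant on its domain, so \(C\) has no register. If \(U\) is a bridge, this number is at most one, so \(C\) has at most one register \(r_i\). A state of the domain with \(r_i = 2\) lies on a move in register \(i\), where the domain restricts \(r'_i\). So \(C\) does not contain both \(r_i\) and \(r'_i\).

(c) Take the values from Lemma~\ref{lem:solution}. If \(U\) has domain \(S\), attach the function \(U\) to its positive lines and \(1_S - U\) to its negative lines. At each site, the attached functions sum to the indicator of the domain of that site. So \(1_F\) is the sum, over all lines \(L\), of \(1_L(\psi(z))\) times the function attached to \(L\). If \(L\) has direction \(\delta_c\), then \(1_L(\psi(z))\) is independent of \(z_c\).

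(d) Consider a tiling at \(\rho\), a line \(L\) with direction \(\delta_c\), and a site \(P\) on \(L\). Let \(w_L(r)\) be the average of \(\sum_{K \ni c} W_K(z,r)\) over all \(z\) with \(\psi(z) = P\). By (T2), it does not depend on the choice of \(P\). By (T3) and Lemma~\ref{lem:embed}, directions in which no line passes through \(P\) carry no weight at these \(z\). So (T1) shows that \(\sum_{L \ni P} w_L(r)\) is \(1\) if \((r,\rho)\) is in the domain of \(P\).

Now fix an unknown \(U\). If \((r,\rho)\) is outside its domain, then \(w_L(r)=0\) for all its lines, by (T3). Otherwise, the two lines at each of its inner sites have values that sum to \(1\). In both cases its positive lines share one value, which we take as \(U(r,\rho)\). The copies of the equations show that these values satisfy the equations.

Next, let \(U\) be a bridge, and consider a move of its family in register \(i\). With partners \(\rho\), the move lies entirely inside or entirely outside the domain of \(U\). Outside, \(U\) is zero. Inside, the domain restricts \(r'_i\). By (T3), only types that contain \(r_i\) can then contribute to the lines of \(U\) on this move. By (T2), \(U\) is constant on the move.

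We have found a solution at \(\rho\). By Lemma~\ref{lem:forced}, \(p^{-2^n}\) is a sum of weights divided by a power of \(3\) that is at most \(3^m\). The claim follows from the two rules for \(|\cdot|_p\).
\end{proof}

\section{The Factor and Its Small Circuits} \label{sec:factor}

We now hide each coordinate of \(F_n\) behind many variables. A small circuit should be able to compute all core coordinates but one, and either a register or its partner. As in \citet{Sauerhoff03} and \citet{BovaCMS16}, we achieve this with functions that call for conflicting decompositions of the same variables.

Let \(D = \lfloor \varepsilon_0 \log n / \log\log n \rfloor\), where \(\varepsilon_0 > 0\) is a small constant, and let \(k = mD+1\). A binary tree is {\em balanced} if, at each internal vertex, the two subtrees have numbers of leaves that differ by at most one.

\begin{definition}[Blocks]
Each core coordinate or register \(c\) has its own \de{block}, a graph whose edges are colored by coordinates. It has \(k\) balanced left trees with \(N_1,\ldots,N_k\) leaves, and one balanced right tree with \(N_1 + \cdots + N_k\) leaves. A perfect matching of color \(c\) joins the left leaves to the right leaves. If \(c\) is a register, all tree edges are colored by its partner. If \(c\) is a core coordinate, each tree edge is subdivided into a path of \(m-1\) edges, colored by the \(m-1\) other core coordinates.
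\end{definition}

The colors other than \(c\) in block \(c\) are its {\em tree colors.} A set \(A\) of vertices {\em cuts} an edge if it contains exactly one endpoint. If \(A\) separates the ends of a subdivided tree edge, it cuts one of the pieces. The {\em imbalance} \(\imb_c(A)\) is the number of left leaves of block \(c\) in \(A\), minus the number of its right leaves in \(A\). Note that \(A\) cuts at least \(|\imb_c(A)|\) edges of color \(c\). We say that \(A\) {\em respects} block \(c\) if it cuts at most \(D\) edges of each tree color in that block. It {\em splits} the block if it contains between one third and two thirds of its right leaves.

All core blocks use one list of sizes \(N_1,\ldots,N_k\), and all register blocks use a second list. The next lemma says that the lists can be chosen so that a few cuts never bring left and right into balance. Choosing sizes to prevent balance is an idea we take from the set-multilinear lower bounds of \citet{LimayeST21}.

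\begin{lemma} \label{lem:sizes}
If \(\varepsilon_0\) is small enough, there are two lists of sizes in \([n^4,2n^4]\) with the following property. Let \(J\) be a subset of a type. If \(A\) respects all blocks in \(J\) and splits at least one of them, then \(|\sum_{c \in J} \imb_c(A)| > n^2\).
\end{lemma}

Let \(w = \lceil \log_3 n \rceil\). We introduce one multi-valued variable for each vertex of each block. Its value consists of one vector in \(\ZZ_3^w\) for each incident edge and, if the vertex is a leaf, two bits. There are polynomially many variables, each with \(O(n^3)\) values. We will pass to binary variables in Section~\ref{sec:cost}.

In an instantiation \(\x\), all the vectors together form the {\em guard.} Each edge \(e\) receives two vectors \(a_e\) and \(b_e\), one from each endpoint. For a block \(c\) and \(l \in \{1,2\}\), the {\em probe} \((c,l)\) consists of the \(l\)-th bits of its leaves. Its {\em flag} \(\chi_{c,l}\) is \(0\) if these bits agree across every matching edge, and \(1\) otherwise. The instantiation defines a point \(y(\x)\) by
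\[
y_c(\x) = \sum_{e \mbox{\scriptsize\ of color } c} a_e \cdot b_e \;+\; \chi_{c,1} + 2\chi_{c,2} \pmod 3 ,
\]
where the flags are omitted when \(c\) is a partner. Our Boolean factor is
\[
\tilde f_n(\x) = 1_{F_n}(y(\x)).
\]

\begin{lemma} \label{lem:upper}
The factor \(\tilde f_n\) has a decomposable and smooth circuit of size \(n^{O(1)}\) with parameters in \(\ZZ[1/p]\).
\end{lemma}

\begin{proof}
Consider one summand \(g(z)\,\theta\prod_i \phi_i\) in Theorem~\ref{theo:tiling}(c). The function \(g\) depends only on the core blocks, and \(\phi_i\) only on the block of register \(i\). So it suffices to build a circuit for each of them over those blocks.

Suppose \(g\) is independent of \(z_c\), and delete all edges of color \(c\). Block \(c\) loses its matching. In every other core block, each subdivided tree edge loses a piece. The core blocks thus become a forest. A register block also becomes a forest when we delete the color that \(\phi_i\) ignores.

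In either case a constant number of colors remain. Summarize a part of the forest by its partial sums and partial flags for these colors. There are \(O(1)\) possible summaries. For each rooted subtree, each value of its root variable and each summary, we build a circuit over the subtree that tests for this value and summary. These circuits are built from the leaves upward by sums of products, one child at a time. The trees of the forest are then joined in the same way. The final summary determines \(g\) or \(\phi_i\), which is therefore a weighted sum of the final circuits. All products are decomposable, all sums are smooth, and the size is polynomial.
\end{proof}

\section{From Circuits to Tilings} \label{sec:lifting}

Let \(q = m+3\) and \(F = F_n\). Throughout this section, \(\ac\) is a decomposable and smooth circuit that computes \(\tilde f_n\). We assume that its \(*\)-nodes have at most two children, and that it has \(s \le n^{D/(4q)}\) nodes. The scope of a node is a set of vertices. For a complete subcircuit \(\tau\), let \(C(\tau)\) be the set of colors \(c\) such that some node of \(\tau\) has a scope that cuts more than \(D\) edges of color \(c\).

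The guard and the probes play separate roles. The guard limits the shape of live subcircuits, which will give (T3). The probes then give the exact identities (T1) and (T2). The first step is the only one that uses the non-negativity of parameters: the term of a live subcircuit must satisfy \(y(\x) \in F\).

\begin{lemma} \label{lem:guard}
There is a guard \(\gamma\) such that, for every live subcircuit \(\tau\) whose term \(\x\) has guard \(\gamma\), we have \(y(\x)[C(\tau)] \subseteq F\).
\end{lemma}

\begin{proof}
Fix a set \(I\) of at most \(q\) colors, and a set \({\cal N}\) of at most \(q\) nodes with non-empty scopes. Let \(C \subseteq I\) contain the colors of which some scope in \({\cal N}\) cuts more than \(D\) edges. Call two variables equivalent if they belong to the same scopes of \({\cal N}\), and call the classes {\em atoms.}

Let \(R\) be the set of terms of the live subcircuits that contain all of \({\cal N}\). Whether one node of \({\cal N}\) lies below another is the same in all these subcircuits. It is decided by their scopes or, if these are equal, by the DAG. So \(R\) is closed under exchanging the values on any one of the scopes. It follows that \(R\) is a product set over the atoms.

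Partition \(R\) by recording two things for each probe of a color in \(I \setminus C\). The first is its bits on the matching edges that join different atoms; there are at most \(qD\) such edges. The second is, for each atom, whether its bits agree across all matching edges inside that atom. This gives \(2^{O(D)}\) classes. Each class \(R'\) is a product set over the atoms, and the flags of the colors in \(I \setminus C\) are constant on it.

Write a guard as \(\gamma = (\xi,\zeta)\), where \(\xi\) holds the vectors on edges with colors in \(C\). Let \(G_\zeta\) be the set of all \(\xi'\) such that some member of \(R'\) has guard \((\xi',\zeta)\). This is again a product set over the atoms. Call \(\gamma\) {\em bad} if \(\xi \in G_\zeta\) and \(G_\zeta\) has density less than \(n^{-D/3}\). A uniformly random guard is bad with probability at most \(n^{-D/3}\). The number of choices of \(I\), \({\cal N}\) and \(R'\) is at most \(n^{O(1)} (s+1)^q 2^{O(D)} < n^{D/3}\). So we can fix a guard \(\gamma\) that is bad for none of them.

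Now let \(\tau\) and \(\x\) be as in the lemma, and suppose that \(y(\x)[C(\tau)]\) contains a point \(y^* \notin F\). Take \(I\) for \(y^*\) from Theorem~\ref{theo:tiling}(a). For each color in \(I \cap C(\tau)\), put into \({\cal N}\) a node of \(\tau\) that cuts more than \(D\) edges of that color. Then \(C = I \cap C(\tau)\). Let \(R'\) be the class of \(\x\). The set \(G = G_\zeta\) has density at least \(n^{-D/3}\).

For each \(\xi' \in G\), choose a member \(\x(\xi')\) of \(R'\) with guard \((\xi',\zeta)\). Since \(R'\) is a product set, we can make its part on each atom depend only on the part of \(\xi'\) on that atom. Every \(y(\x(\xi'))\) lies in \(F\) and agrees with \(y^*\) on \(I \setminus C\). We will find one that also agrees with \(y^*\) on \(C\), contradicting the choice of \(I\).

Let \(\omega = e^{2\pi i/3}\). We claim that for each non-zero \(\sigma \in \ZZ_3^C\),
\begin{equation} \label{eq:bias}
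\Bigl| \mathbb{E}_{\xi'} \bigl[ 1_G(\xi')\, \omega^{\sum_{c \in C} \sigma_c y_c(\x(\xi'))} \bigr] \Bigr| \le 9^q n^{-D/2}.
\end{equation}
Choose \(c\) with \(\sigma_c \ne 0\), and \(D\) edges of color \(c\) that are cut by one scope \(A\) of \({\cal N}\). Fix all of \(\xi'\) except the vectors on these edges. They form a vector \(a \in \ZZ_3^{wD}\) inside \(A\) and a vector \(b \in \ZZ_3^{wD}\) outside it. Call \(g(a)h(b)\) a {\em bounded product} if \(|g|,|h| \le 1\). The function \(1_G\) is a bounded product.

On \(G\), the probe bits inside \(A\) depend only on \(a\), and the others only on \(b\). The indicator that two bit strings \(u,v\) are equal is the average of \((-1)^{t \cdot u}(-1)^{t \cdot v}\) over all bit strings \(t\). So the indicator that a flag is \(0\) is an average of bounded products. A flag \(\chi\) enters~(\ref{eq:bias}) through a factor \(\eta + (1-\eta)[\chi = 0]\) with \(|\eta| = 1\), and there are at most \(2q\) flags. The function in~(\ref{eq:bias}) is therefore \(\omega^{\sigma_c a \cdot b}\) times a combination of bounded products, with coefficients of total absolute value at most \(3^{2q}\). The matrix \((\omega^{\sigma_c a \cdot b})_{a,b}\) has orthogonal rows. Hence \(|\mathbb{E}[g(a)h(b)\omega^{\sigma_c a\cdot b}]| \le 3^{-wD/2} \le n^{-D/2}\) for each bounded product, which is Lindsey's lemma. This proves~(\ref{eq:bias}).

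By Fourier inversion, the fraction of all \(\xi'\) that lie in \(G\) and give the values of \(y^*\) on \(C\) is at least \(3^{-q} n^{-D/3} - 9^q n^{-D/2}\). This is positive.
\end{proof}

We fix this guard \(\gamma\), and consider only live subcircuits whose terms have guard \(\gamma\).

\begin{lemma} \label{lem:type}
Each such subcircuit \(\tau\) has \(C(\tau) = K^+\) for some type \(K\), which we call the type of \(\tau\).
\end{lemma}

\begin{proof}
Every block is split by the scope of some node of \(\tau\). To find one, walk down from the root, always to a child whose scope has the most right leaves of the block, and stop when at most two thirds remain.

If \(C(\tau)\) has no tree color of block \(c\), this scope also respects the block. By Lemma~\ref{lem:sizes} its imbalance exceeds \(n^2 > D\) in absolute value, so \(c \in C(\tau)\). Thus \(C(\tau)\) contains a color from every block. In particular it contains a core coordinate. By Lemma~\ref{lem:guard} and Theorem~\ref{theo:tiling}(b), \(C(\tau) \subseteq K^+\) for some \(K\). Since \(K^+\) has exactly one color from each block, the two sets are equal.
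\end{proof}

With the guard fixed, an instantiation is a pair \((u,v)\), where \(u\) lists the probe bits of all left leaves and \(v\) those of all right leaves. Using the matchings, we let \(u\) and \(v\) range over the same set \(\Omega\) of bit strings. Let \(T_K(u,v)\) be the sum of the coefficients of the live subcircuits with type \(K\) and term \((u,v)\). Then
\begin{equation} \label{eq:sum}
\sum_K T_K(u,v) = \tilde f_n(u,v).
\end{equation}

An {\em offset} \(o\) assigns a value \(o_c \in \{0,1,2\}\) to each block. It {\em selects} the probes \((c,o_c)\) with \(o_c \ne 0\). For an \(\Omega \times \Omega\) matrix \(T\), let \(T^o\) be the matrix that equals \(T\) where \(u\) and \(v\) agree on all unselected probes, and is zero elsewhere. The next lemma uses the principle that an unbalanced product has low rank, which is central to \citet{Raz09}.

\begin{lemma} \label{lem:rank}
If \(o_c \ne 0\) for some \(c \in K\), then \(T_K^o\) has rank at most \(16 s\, 2^{-n^2/2}\, |\Omega|\).
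\end{lemma}

\begin{proof}
Call a node {\em heavy} if its scope \(A\) has \(|\sum_{c' : o_{c'} \ne 0} \imb_{c'}(A)| \ge n^2/2\). Every subcircuit of type \(K\) has a heavy node. Indeed, take a node whose scope splits block \(c\). It respects the blocks in \(K\), as their tree colors are not in \(K^+\). By Lemma~\ref{lem:sizes}, the blocks of \(K\) that appear in the sum together contribute more than \(n^2\) in absolute value. The matching color of any other block is not in \(K^+\), so that block contributes at most \(D\). There are only \(m+2n\) blocks.

Order the nodes of \(\ac\) so that each comes before its descendants. Divide a subcircuit at its first heavy node \(\nu\), into the lower part rooted at \(\nu\) and the remaining upper part. Whether \(\nu\) is first depends only on the upper part. Each part contributes a subset of \(K\) to the type, and the two subsets must have union \(K\). For fixed \(\nu\) and fixed subsets, lower and upper parts combine freely. So \(T_K\) is a sum of at most \(16s\) products \(gh\), where \(g\) depends on the variables in a heavy scope \(A\), and \(h\) on the others.

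The matrix \((gh)^o\) is a direct sum, with one summand for each common value of the unselected probes. Suppose the blocks with \(o_{c'} \ne 0\) have \(N\) left and \(N\) right leaves in total, of which \(a\) and \(b\) lie in \(A\). Each summand is then the Kronecker product of a \(2^a \times 2^b\) matrix and a \(2^{N-a} \times 2^{N-b}\) matrix. It has \(2^N\) rows and rank at most \(2^{N - |a-b|}\), where \(|a-b| \ge n^2/2\).
\end{proof}

We can now extract a tiling. The use of equality tests to turn rank bounds into exact algebraic identities is inspired by \citet{PitassiR18} and \citet{deRezende20}. Their theorems concern one fixed partition of the variables, and do not track denominators.

\begin{theorem}[Lifting] \label{theo:lifting}
Let \(\ac\) be as above, and suppose that all its complete subcircuits have coefficients of \(p\)-adic absolute value at most \(H\). Then \(F\) has a tiling whose weights all have \(p\)-adic absolute value at most \(H\).
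\end{theorem}

\begin{proof}
Let \(E\) be the all-ones matrix. For \(o \ne 0\), the matrix \(E^o\) has rank at most \(2^{-n^4}|\Omega|\). These matrices and those of Lemma~\ref{lem:rank} number \(2^{O(n)}\) in all, so their ranks sum to less than \(|\Omega|\). Hence some non-zero \(\beta \in \RR^\Omega\) is in the kernel of all of them. Choose \(u \in \Omega\) that maximizes \(|\beta(u)|_p\), and scale \(\beta\) so that \(\beta(u) = 1\). Then \(|\beta(v)|_p \le 1\) for all \(v\).

Let \(\Omega_o\) be the set of strings \(v\) that differ from \(u\) in every probe selected by \(o\), and in no other probe. Let \(|o|\) be the number of selected probes. For a matrix \(T\), define
\[
\Lambda_o(T) = (-1)^{|o|} \sum_{v \in \Omega_o} \beta(v)\, T(u,v).
\]
Write \(o' \le o\) if \(o'\) results from \(o\) by setting some entries to zero. By the definition of \(T^o\), we have \((T^o \beta)(u) = \sum_{o' \le o} (-1)^{|o'|} \Lambda_{o'}(T)\). M\"obius inversion gives
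\begin{equation} \label{eq:mobius}
\Lambda_o(T) = \sum_{o' \le o} (-1)^{|o'|}\, (T^{o'}\beta)(u).
\end{equation}
For \(T = E\), only \(o' = 0\) contributes, so \(\Lambda_o(E) = 1\). For \(T = T_K\), only offsets \(o'\) that vanish on \(K\) contribute, so \(\Lambda_o(T_K)\) does not depend on the entries of \(o\) in \(K\).

Let \(y(u,u) = (z^0,r^0,\rho)\). If \((z,r) = (z^0,r^0) + o\), then \(y(u,v) = (z,r,\rho)\) for all \(v \in \Omega_o\). Each \((z,r)\) arises from exactly one offset \(o\), and we put \(W_K(z,r) = \Lambda_o(T_K)\).

Property (T2) was just derived from~(\ref{eq:mobius}). By~(\ref{eq:sum}), \(\sum_K W_K(z,r) = 1_F(z,r,\rho)\,\Lambda_o(E)\), which gives (T1). If \(W_K(z,r) \ne 0\), some live subcircuit of type \(K\) has a term \((u,v)\) with \(v \in \Omega_o\). Lemmas~\ref{lem:guard} and~\ref{lem:type} then give (T3). Finally, each weight is a sum of subcircuit coefficients multiplied by numbers \(\pm\beta(v)\), so its \(p\)-adic absolute value is at most \(H\).
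\end{proof}

\section{The Cost of Parameters} \label{sec:cost}

It remains to make the variables binary. Replace each variable of \(\tilde f_n\) by a group of binary variables, one for each of its values. If every group contains exactly one \(1\), let \(f_n\) take the value of \(\tilde f_n\) at the instantiation so encoded. Otherwise let \(f_n\) be \(0\).

\begin{lemma} \label{lem:binary}
A decomposable and smooth circuit for \(\tilde f_n\) gives one for \(f_n\) with the same parameters and polynomially many more edges. A decomposable and smooth circuit for \(f_n\) gives one for \(\tilde f_n\) that is no larger, and whose live subcircuits have the same coefficients.
\end{lemma}

Our main result now follows.

\begin{theorem}[Separation] \label{theo:main}
For every prime \(p\) there are a constant \(\varepsilon > 0\) and Boolean factors \(f_n\) over \(n^{O(1)}\) binary variables such that, for all sufficiently large \(n\):
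\begin{itemize}
\item[(1)] some decomposable and smooth circuit of size \(n^{O(1)}\), with non-negative parameters in \(\ZZ[1/p]\), computes \(f_n\);
\item[(2)] every decomposable and smooth circuit of size at most \(n^{\varepsilon \log n/\log\log n}\), with non-negative real parameters, that computes \(f_n\) has a parameter \(\theta\) with \(|\theta|_p \ge p^{2^{n/2}}\).
\end{itemize}
Here the value of a node with an empty scope counts as a parameter.
\end{theorem}

\begin{proof}
Part (1) follows from Lemmas~\ref{lem:upper} and~\ref{lem:binary}. For part (2), let the circuit have size \(s\). Convert it by Lemma~\ref{lem:binary}, and break each \(*\)-node into nodes with at most two children. The result has \(O(s)\) nodes, which is at most \(n^{D/(4q)}\) if \(\varepsilon\) is small. By Theorems~\ref{theo:lifting} and~\ref{theo:tiling}(d), it has a complete subcircuit whose coefficient has \(p\)-adic absolute value at least \(3^{-m}p^{2^n}\). So does the original circuit.

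In the original circuit all internal nodes have non-empty scopes, so a complete subcircuit uses each edge at most once. Its coefficient is therefore a product of at most \(s\) parameters. One of them has \(|\theta|_p \ge (3^{-m}p^{2^n})^{1/s} \ge p^{2^{n/2}}\).
\end{proof}

\begin{corollary}[Size Versus Length]
If the circuit in Theorem~\ref{theo:main}(2) has rational parameters, one of their denominators has at least \(2^{n/2}\) bits. If it has algebraic parameters, one of their minimal polynomials over \(\ZZ\) has a leading coefficient with at least \(2^{n/2}\) bits. Hence every decomposable and smooth circuit for \(f_n\), with parameters given in binary in either form, has encoding length \(n^{\Omega(\log n/\log\log n)}\).
\end{corollary}

\begin{proof}
Let \(\theta\) be a root of an integer polynomial with leading coefficient \(a \ne 0\). Then \(a\theta\) is a root of a monic integer polynomial, so \(|a\theta|_p \le 1\). Thus \(a\) is divisible by a power of \(p\) that is at least \(|\theta|_p\). The rational case is that of degree one.
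\end{proof}

One may also ask whether a compiler can commit in advance to a convenient system of rational numbers, while allowing them any length.

\begin{corollary}[Incompleteness of Subrings]
Let \(\Theta\) be a ring with \(\ZZ \subseteq \Theta \subsetneq \QQ\). There are Boolean factors whose decomposable and smooth circuits have size \(n^{O(1)}\) with non-negative parameters in \(\QQ\), but need size \(n^{\Omega(\log n/\log\log n)}\) with non-negative parameters in \(\Theta\).
\end{corollary}

\begin{proof}
Some prime \(p\) has \(1/p \notin \Theta\). If a reduced fraction \(a/b\) is in \(\Theta\), then so is \(1/b\), by B\'ezout's identity. So \(|\theta|_p \le 1\) for all \(\theta \in \Theta\), and Theorem~\ref{theo:main} applies.
\end{proof}

The binary floating-point numbers of unlimited precision form the ring \(\ZZ[1/2]\), so they are covered. This corollary does not need our convention on nodes with empty scopes, since a ring is closed under sums and products.

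We next show that the search for parameters never has to go beyond exponential length. We use a standard bound from real algebraic geometry \citep[Chapter~13]{BasuPR06}. Suppose an integer polynomial in \(t\) variables, with degree at most \(d \ge 2\) and coefficients of at most \(b\) bits, has a real zero. Then it has a real zero whose coordinates are roots of non-zero integer polynomials with degree \(d^{O(t)}\) and coefficients of \(b\,d^{O(t)}\) bits.

\begin{theorem}[Exponential Length Suffices]
Let a decomposable and smooth circuit of size \(s \ge 2\) compute a Boolean factor. Without changing the factor, its parameters can be replaced by non-negative roots of non-zero integer polynomials whose degrees and coefficient lengths are \(s^{O(s)}\).
\end{theorem}

\begin{proof}
Replace each parameter by the square of a new indeterminate, and consider the polynomial \(\sum_\x (\ac(\x) - f(\x))^2\). It has \(O(s)\) variables and degree \(O(s)\). The circuit has at most \(2^s\) complete subcircuits, and only their terms \(\x\) contribute to the sum. So the coefficients have \(O(s)\) bits. The original parameters give a real zero, and the bound above applies.
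\end{proof}

The lower bound is about representing a factor exactly, and not about the hardness of queries. The marginals of \(f_n\) are integers of polynomial length, so they can be recovered by evaluating the circuit of Theorem~\ref{theo:main}(1) approximately and rounding. The long parameters of that circuit also have short descriptions by repeated squaring. Two questions remain open here. One is whether short parameters can force an exponential size, and not just a quasi-polynomial one. The other is whether irrational parameters can make decomposable and smooth circuits for a Boolean factor superpolynomially smaller.

For compilation, these results give determinism a role beyond the tractability of MPE. With determinism, a small circuit for a Boolean factor can always be written down in little space. Without it, a compiler that outputs exact circuits with explicit rational parameters cannot stay within a polynomial of the optimal size, in the length of its output, however much time it is given.

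\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:embed}.]
View each line as the sum of its three sites, in the vector space over \(\ZZ_3\) that has the sites as a basis. We claim that a linear combination of lines with at most three non-zero sites is a multiple of a single line. Given the claim, let \({\cal V}\) be the quotient of this space by the span of the lines. No difference of two sites is in that span, so the sites stay distinct. Three distinct elements of \({\cal V}\) form an affine line iff they sum to zero. For three sites, the claim shows that this happens iff they form a line.

To prove the claim, let the {\em potential} of a line be its coefficient if it is positive, and minus its coefficient if it is negative. An inner site is non-zero iff its two lines have different potentials. A ring whose potential is not constant has at least two non-zero sites, so there is at most one such ring.

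Choose \(\kappa \in \{1,\ldots,6\}\) such that no non-zero site is the \(\kappa\)-th copy of an equation, or is shared by two lines in segment \(\kappa\) of a ring. This is possible since each site rules out at most one \(\kappa\). Segment \(\kappa\) of each unknown \(U\) then has a constant potential \(\pi_U\). Consider the combination that has potential \(\pi_U\) on all lines of \(U\), for each \(U\). It vanishes at the inner sites. At any copy of an equation, it equals the original combination at the \(\kappa\)-th copy, which is zero. So we may subtract it. Now all rings have potential zero, except possibly one, which has potential zero on a segment.

If all ring lines have potential zero, only hubs remain. They are disjoint, so at most one of them has a non-zero potential, and we are done.

Otherwise, consider the maximal arcs of ring lines with non-zero potential. Each has two non-zero sites at its ends, so there is only one arc. Each positive line in it gives a non-zero copy of an equation. So the arc has at most one positive line, and hence at most two negative lines. If it has a negative line, the hub that meets this line also meets a ring line of potential zero, so one site of that hub is non-zero. The arc therefore cannot contain lines of both kinds, and is a single line. A hub with a non-zero potential would now add at least two non-zero sites to the two ends of the arc. So there is no such hub.
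\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sizes}.]
Choose all \(2k\) sizes independently and uniformly among the integers in \([n^4,2n^4]\). All trees have depth \(O(\log n)\), ignoring subdivisions. In a balanced tree with \(N\) leaves, the number of leaves below a vertex at depth \(j\) is within \(1\) of \(N2^{-j}\).

Suppose \(A\) respects a block. Then it separates the ends of fewer than \(k\) original tree edges. The {\em pattern} of \(A\) records which of the \(k+1\) roots are in \(A\). For each separated edge, it also records the tree, the depth, and whether the lower end is in \(A\). The possible patterns come from a list that does not depend on the sizes and has \(2^{k+1} (O(k \log n))^k\) entries. This is at most \(\sqrt n\) if \(\varepsilon_0\) is small.

To count the leaves of a tree that lie in \(A\), start with all or none of them, according to the root. Then add or subtract the leaves below each separated edge. This shows that the pattern determines numbers \(\alpha_0,\ldots,\alpha_k\), where \(\alpha_0\) belongs to the right tree, such that tree \(l\) has a fraction \(\alpha_l\) of its leaves in \(A\), up to a total error of less than \(k\) leaves. Hence the imbalance of \(A\) is within \(k\) of the linear form
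\[
\sum_{l=1}^k (\alpha_l - \alpha_0) N_l .
\]
If \(A\) also splits the block, then \(1/4 \le \alpha_0 \le 3/4\). Some left tree has no separated edge, so its \(\alpha_l\) is \(0\) or \(1\). The form then has a coefficient of absolute value at least \(1/4\).

The set \(J\) has at most one core block and at most one register block, and these use independent sizes. So \(\sum_{c \in J} \imb_c(A)\) is within \(2k\) of one of \(O(n)\) fixed linear forms in the \(2k\) sizes, each with a coefficient of absolute value at least \(1/4\). Fixing all other sizes shows that such a form has absolute value at most \(n^2 + 2k\) with probability \(O(n^{-2})\). By a union bound, some choice of sizes avoids all these events.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:binary}.]
For the first claim, replace each indicator \(\lambda_x\) by the product of the binary indicators that encode \(x\).

For the second, delete all nodes and edges that occur in no live subcircuit. Consider a remaining node \(\nu\) and a group of binary variables. All live subcircuits rooted at \(\nu\) set the same number of variables of this group to \(1\). This holds because each of them can be placed below one fixed live upper part, after which the total must be exactly one. The number is therefore \(0\) or \(1\). It is equal for the children of a \(+\)-node, and it is \(1\) for at most one child of a \(*\)-node.

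For the binary variable that stands for the value \(x\), now replace its indicator of \(1\) by \(\lambda_x\), and its indicator of \(0\) by the constant \(1\). The scope of \(\nu\) becomes the set of groups for which the number above is \(1\). So the new circuit is decomposable and smooth. Its live subcircuits correspond to those of the old circuit, with the same coefficients and with decoded terms. Hence it computes \(\tilde f_n\).
\end{proof}

\end{document}
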